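# Eigenfunction Growth in the Diagonal Adaptive Kernel: A Sharp Threshold and Collapse on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin proved that gradient flow on the eigenvalues and output coefficients of a kernel adapts to the target function, assuming uniformly bounded eigenfunctions. We determine how far this assumption can be relaxed. Their error bound remains valid when $\|e_j\|_\infty\lesssim\sqrt{\ln j}$, and this growth is the exact threshold. For growth $(\ln j)^\alpha$ with $1/2\le\alpha<1$, the worst-case rate in their misalignment model is $(n^{\alpha-1}\ln^\alpha n)^{2p/(p+1)}$, with bounds matching up to constants. The lower bound holds at every depth and at all stopping times simultaneously. If the eigenfunctions outgrow $\ln j$ almost everywhere, the flow has no solution, and its finite truncations fit the data while converging to the zero function. This happens for the neural tangent kernel on the sphere in the standard spherical harmonics. In a random eigenbasis of the same kernel, the adaptive guarantee holds.

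## 1 Introduction

A kernel method learns the eigenfunctions of its kernel in the order fixed by the eigenvalues, and it is slow when the large coefficients of the target come late in that order. Li and Lin (2025a) address this by training the eigenvalues together with the output coefficients. With early stopping, their *diagonal adaptive kernel* attains nearly the oracle rate under any polynomial misalignment.

Their theorems require uniformly bounded eigenfunctions. The requirement is met by the Fourier basis. It is not met by wavelets, or by the standard spherical harmonics, which diagonalize the neural tangent kernel (NTK) that motivates the model.

For fixed kernels, boundedness is a technical convenience. It can be replaced by an embedding condition, and the estimator does not depend on the choice of eigenbasis (Fischer and Steinwart, 2020; Zhang et al., 2024). One might expect the same of the adaptive model. We show that this expectation is false, and we find the exact amount of growth that the model tolerates.

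### 1.1 Our Contributions

*Collapse for natural eigenbases.* If $\limsup_j|e_j(x)|/\ln j=\infty$ almost everywhere, the method learns nothing at any depth or stopping time (Theorem 1). This covers the Haar basis and the standard harmonics on every sphere $\mathbb S^d$ with $d\ge2$. On the sphere, no truncation of the model restores a rate that is free of the misalignment (Corollary 2).

*The sharp threshold.* Suppose $\|e_j\|_\infty\lesssim\omega(\ln (ej))$, where $\omega(u)$ grows at least like $\sqrt u$ and at most like a power below one. Put $\delta_n=\omega(n\ln n)/n$.

- Theorem 3 proves the bound of Li and Lin with the noise level replaced by $\delta_n$. For $\omega(u)=\sqrt u$, it gives their conclusion under a weaker hypothesis and with a smaller logarithmic factor.
- Theorem 4 constructs an eigenbasis in which high-index coefficients smaller than $\delta_n$ are never learned, at any time along the flow.
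- Together they give the exact rate $\delta_n^{2p/(p+1)}$ (Corollary 5). The rate $(\ln n/n)^{p/(p+1)}$ is therefore guaranteed if and only if $\omega(u)=O(\sqrt u)$.

### 1.2 Related Works

*Adaptive kernels.* The model was introduced for Gaussian sequences by Li and Lin (2024), where the size of the eigenfunctions plays no role. Li and Lin (2025a) extended it to regression. Later work measures how the learned eigenvalues align with the target (Li and Lin, 2025b; Huang et al., 2025). We know of no earlier lower bound for this model in terms of its eigenfunctions.

*Diagonal networks.* The dual description of the flow that we use is the mirror-flow representation of Woodworth et al. (2020). Unequal initializations lead to a weighted $\ell^1$ bias (Even et al., 2023). The halving argument in our upper bound follows Vaškevičius et al. (2019) and Li and Lin (2025a).

*Spikes in $\ell^1$ methods.* Weighted $\ell^1$ interpolation uses weights that dominate the sup norms of the basis (Rauhut and Ward, 2016), and Adcock (2017) shows that insufficient weights cause aliasing. Lecué and Mendelson (2017, Theorem C) defeat basis pursuit with independent features that have rare large values. These are the closest precursors of our negative results, and our construction borrows the idea of rare large values from the last paper.

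*Spherical harmonics.* Random harmonics have sup norm of order $\sqrt{\ln j}$ (Burq and Lebeau, 2013). Uniformly bounded bases were recently constructed in dimensions three and higher (He et al., 2026).

### 1.3 Notations

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $C,c$ do not depend on $n$ and may change between occurrences. For $v\in\mathbb R^n$, we set $\|v\|_n^2=n^{-1}\sum_iv_i^2$ and let $|v|_{(k)}$ be the $k$-th largest absolute entry. For a function, $\|\cdot\|_n$ is applied to its values on the sample.

## 2 Limitations of the Diagonal Adaptive Kernel

We observe $n$ independent samples $y_i=f^*(x_i)+\varepsilon_i$. Here $x_i\sim\mu$, and the noise is centered, sub-Gaussian and independent of the input. Write $\mathbf y=(y_i)_{i\le n}$ and $\mathcal L_n(f)=\frac1{2n}\sum_i(y_i-f(x_i))^2$.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2(\mu)$, and expand $f^*=\sum_j\theta_j^*e_j$. Throughout, the initial eigenvalues satisfy $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$. For an integer $D\ge0$, the model is

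$$
\hat f=\sum_{j}\theta_je_j,\qquad \theta_j=a_jb_j^D\beta_j,
$$

trained by

$$
(\dot a_j,\dot b_j,\dot\beta_j)=-\nabla_{(a_j,b_j,\beta_j)}\mathcal L_n(\hat f),\qquad (a_j,b_j,\beta_j)(0)=(\lambda_j^{1/2},b_0,0).\tag{1}
$$

The two-layer model is $D=0$, in which case $b_0>0$ has no effect.

A *solution* of (1) satisfies every coordinate equation, with each series $\sum_j\theta_j(t)e_j(x_i)$ converging to a continuous function of $t$. We write $\hat f_t$ for the resulting estimator. We write $\hat f_t^J$ for the estimator that uses only the indices $j\le J<\infty$, which always exists.

Our running example is the misalignment model of Li and Lin:

$$
|\theta^*_{j(k)}|\asymp k^{-(p+1)/2},\qquad j(k)\asymp k^q,\tag{2}
$$

where $p>0$, $q\ge1$, the indices $j(k)$ are distinct, and all other coefficients vanish. The benefit of adaptation is an exponent $p/(p+1)$ that does not depend on $q$.

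The following quantity measures the height of the eigenfunctions at a point:

$$
H_J(x)=\max_{j\le J}\frac{|e_j(x)|}{\ln(ej)}.
$$

**Theorem 1.** Fix $D\ge0$.

(i) Let $J_0\ge1$ and $H>0$. With probability at least $1-n\mu\{H_{J_0}<H\}-4n^2/H^2$ over the inputs, the following holds for all $\mathbf y$, all $b_0$ and all finite $J\ge J_0$. If $\rho:=8n\|\mathbf y\|_n/(b_0^DH)\le1$, then

$$
\sup_{t\ge0}\|\hat f^J_t\|_{L^2}^2\le C(1+b_0)^{2D}\rho,\qquad \sup_{t\ge0}\,t\,\mathcal L_n(\hat f_t^J)\le C\rho .
$$

The constant depends only on $D$ and $(\lambda_j)$.

(ii) Suppose $\limsup_j|e_j(x)|/\ln j=\infty$ for $\mu$-almost every $x$. Then, for every $n$ and almost all inputs, the following holds for all $b_0$ and all $\mathbf y\ne0$. The flow (1) has no solution on any interval $[0,T)$ with $T>0$. Moreover, as $J\to\infty$,

$$
\sup_{t\ge0}\|\hat f_t^J\|_{L^2}\to0,\qquad\text{while}\qquad \mathcal L_n(\hat f^J_t)\to0\quad\text{for every }t>0.
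$$

The theorem makes no assumption on the responses. The collapse also occurs for a noiseless target equal to the leading eigenfunction.

**Example 1 (Haar wavelets).** Every point satisfies $\max_{j\le J}|e_j(x)|\ge\sqrt J/2$. Hence Theorem 1(ii) applies. For $D=0$, part (i) shows that $J\ge n^{2+s}$ features, with any $s>0$, already drive the estimator to zero uniformly in time.

**Example 2 (Dot-product kernels).** Let $\mu$ be uniform on $\mathbb S^d$. Every dot-product kernel is diagonalized by the standard real spherical harmonics, obtained by separating variables in polar coordinates. For the NTK of a deep ReLU network, $\gamma=(d+1)/d$ (Bietti and Bach, 2021). These harmonics have polynomially large values at almost every point (Lemma 10), which gives the next result.

**Corollary 2.** Let $(e_j)$ be the standard real harmonics on $\mathbb S^d$, $d\ge2$, ordered by degree. Then the conclusion of Theorem 1(ii) holds. Moreover, for each $D$ and $A>0$ there is $K$ such that, for $n^{-A}\le b_0\le1$ and every $f^*\in L^2$,

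$$
\sup_{n^K\le J<\infty}\ \sup_{t\ge0}\|\hat f_t^J\|_{L^2}\to0\quad\text{in probability.}
$$

For every target satisfying (2), with probability tending to one,

$$
\inf_{J<\infty}\ \inf_{t\ge0}\|\hat f^J_t-f^*\|_{L^2}^2\gtrsim n^{-Kp/q}.
$$

On $\mathbb S^2$, any $K>12(1+AD)$ is admissible.

Thus the exponent tends to zero as the misalignment grows, even when an oracle chooses both the truncation level and the stopping time.

## 3 Diagonal Adaptive Kernel with Growing Eigenfunctions

We now turn to growth below $\ln j$.

**Assumption 1.** We have $\|e_j\|_\infty\le C_{\rm eigf}\,\omega(\ln(ej))$ for all $j$. Here $\omega:[1,\infty)\to[1,\infty)$ is such that $\omega(u)/\sqrt u$ is nondecreasing and $\omega(u)/u^{\bar\alpha}$ is nonincreasing for some $\bar\alpha\in[1/2,1)$.

Define

$$
\delta_n=\frac{\omega(n\ln n)}{n}.
$$

Then $\sqrt{\ln n/n}\le\delta_n\le n^{-c}$ for large $n$. For $\omega(u)=u^\alpha$, we have $\delta_n=n^{\alpha-1}\ln^\alpha n$.

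For the target we keep the notation and the assumption of Li and Lin (2025a):

$$
J_{\rm sig}(\delta)=\{j:|\theta_j^*|\ge\delta\},\qquad \Phi(\delta)=|J_{\rm sig}(\delta)|,\qquad \Psi(\delta)=\sum_{j\notin J_{\rm sig}(\delta)}(\theta_j^*)^2 .
$$

**Assumption 2.** For some constants $B,\kappa>0$ and $s_0\in(0,1)$, and all $\delta>0$,

$$
\sup_j|\theta_j^*|\le B,\qquad \max J_{\rm sig}(\delta)\le B\delta^{-\kappa},\qquad \Phi(\delta)\le B\delta^{-(1-s_0)}.
$$

**Theorem 3.** Under Assumption 1, the flow (1) has a unique global solution. Suppose that Assumption 2 also holds. For every $D\ge0$ and $s>0$ there is $c_*>0$ with the following property. Take

$$
b_0=\delta_n^{1/(D+2)},\qquad t=c_*\,b_0^{-D}\delta_n^{-1}\ln n .
$$

For large $n$, with probability at least $1-C/n^2$,

$$
\|\hat f_t-f^*\|_{L^2}^2\lesssim\delta_n^2\Big[\Phi(\delta_n)+\delta_n^{-\frac{2(1+s)}{(D+2)\gamma}}\Big]+\Psi(\delta_n).
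$$

### 3.1 A Matching Lower Bound

The level $\delta_n$ cannot be lowered by tuning. In the example below, the eigenfunctions that carry the signal are bounded by one. The failure is caused by eigenfunctions whose true coefficients are zero.

**Theorem 4.** For every $\omega$ as in Assumption 1, there are a compact space, a probability measure $\mu$, and an orthonormal basis of continuous functions satisfying Assumption 1, with $|e_j|\equiv1$ for odd $j$, for which the following holds.

Fix $(\lambda_j)$, $D\ge0$ and $A>0$, and let the noise be $N(0,\sigma^2)$ with $\sigma>0$. There is a constant $K$ such that, for every $f^*\in L^2$ supported on odd indices, all large $n$, and every deterministic $b_0\in[n^{-A},n^A]$, with probability at least $1-C/n^2$,

$$
\inf_{t\ge0}\|\hat f_t-f^*\|_{L^2}^2\ \ge\ \frac12\sum_{j\ge n^K,\ |\theta_j^*|\le\delta_n}(\theta_j^*)^2-\frac1{n^2}.
$$

The constant $K$ does not depend on $f^*$.

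**Corollary 5.** Suppose (2) holds with $p>1$, and let $\gamma>(p+1)/(D+2)$. For large $n$, each of the following holds with probability at least $1-C/n^2$.

(i) In every basis satisfying Assumption 1, the estimator of Theorem 3 satisfies
$$\|\hat f_t-f^*\|_{L^2}^2\lesssim\delta_n^{2p/(p+1)}.$$

(ii) In the setting of Theorem 4, if $q$ is large enough and all $j(k)$ are odd, then
$$\inf_{t\ge0}\|\hat f_t-f^*\|_{L^2}^2\gtrsim\delta_n^{2p/(p+1)}.$$

For power growth, the results are summarized below.

| Growth of $\Vert e_j\Vert_\infty$ | Worst-case error under (2), for large $q$ |
|---|---|
| $(\ln j)^{1/2}$ | $(\ln n/n)^{p/(p+1)}$ |
| $(\ln j)^\alpha$, $1/2<\alpha<1$ | $(n^{\alpha-1}\ln^\alpha n)^{2p/(p+1)}$ |
| $(\ln j)^\alpha$, $\alpha>1$ | No solution; truncations tend to zero |

For the last row, use the construction of Section 4.5.1 with $\omega(u)=u^\alpha$. By the second Borel–Cantelli lemma, it satisfies the hypothesis of Theorem 1(ii).

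### 3.2 Discussions

#### 3.2.1 Origin of the Threshold

The following heuristic explains $\delta_n$. A coordinate starts at scale $\lambda_j$ and grows exponentially, at a speed proportional to its correlation with the residual. Its activation time is therefore about $\ln(1/\lambda_j)$ divided by that correlation. This logarithmic dependence on $j$ is what makes the method adaptive. It also lets very remote eigenfunctions compete with the signal.

Among $e^{Cn\ln n}$ eigenfunctions, one may match the signs of the noise at full height $\omega(n\ln n)$. It activates at time about $n\ln n/\omega(n\ln n)$. A signal coefficient of polynomial index activates at time about $\ln n/|\theta_j^*|$. The two times agree when $|\theta_j^*|=\delta_n$.

#### 3.2.2 Dependence on the Eigenbasis

On $\mathbb S^d$, choose an independent uniformly random orthonormal basis in each degree. Almost surely, Assumption 1 holds with $\omega(u)=\sqrt u$ (Appendix A.2). Theorem 3 then gives the adaptive guarantee for every dot-product kernel with $\lambda_j\asymp j^{-\gamma}$, on every sphere including $\mathbb S^2$.

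Now take a nonzero polynomial target, which satisfies Assumption 2 in every basis of harmonics. With the same kernel, target and data, the method converges at a polynomial rate in a random eigenbasis and collapses in the standard one. Fixed-kernel gradient flow gives the same estimator in both.

#### 3.2.3 Depth, Stopping and Truncation

The lower bounds hold at every fixed depth. Each holds on a single event for all times, so data-dependent stopping does not help.

The loss in Corollary 5 is due to the algorithm. There $f^*$ is bounded, so $ye_j(x)$ is uniformly sub-Gaussian over odd $j$. Thresholding the empirical coefficients with odd $j\le n^q$ therefore attains $(\ln n/n)^{p/(p+1)}$.

Theorem 4 concerns the infinite model as Li and Lin define it, and its proof uses indices up to $e^{O(n\ln n)}$. Corollary 2 covers every truncation, but we do not claim that its exponent $K$ is optimal. We also do not determine the exact behavior at growth $\ln j$.

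#### 3.2.4 Comparison with Previous Works

- **Upper bound.** For bounded eigenfunctions, Theorems 1 and 2 of Li and Lin (2025a) give
$$\tfrac{\ln n}{n}\Phi\big(\sqrt{\ln n/n}\big)+n^{-1+\frac{1+s}{(D+2)\gamma}}+\Psi\big(\ln n/\sqrt n\big).$$
Theorem 3 with $\omega(u)=\sqrt u$ implies this bound, with the argument of $\Psi$ reduced to $\sqrt{\ln n/n}$. The tuning differs only by logarithmic factors.
- **Location of the threshold.** The implicit weights are of order $\ln j$, so an aliasing argument in the style of Adcock (2017) points to growth $\ln j$. That is the scale at which collapse sets in. The rate is already lost above $\sqrt{\ln j}$.
- **Early stopping.** The negative results of Adcock and of Lecué and Mendelson concern minimizers of a convex program. An early-stopped flow could be accurate long before it interpolates, so we must control its whole trajectory.

## 4 Proofs

Section 4.1 rewrites the flow as an ordinary differential equation in $\mathbb R^n$. Section 4.2 proves Theorem 1, Sections 4.3 and 4.4 prove Theorem 3, and Section 4.5 proves Theorem 4. The scalar estimates are proved in Section 4.6, and the corollaries in Appendix A.

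### 4.1 Explicit Form of the Gradient Flow

Let $E_j=(e_j(x_i))_{i\le n}$, $\mathbf f=(\hat f(x_i))_{i\le n}$ and $g_j=n^{-1}\langle E_j,\mathbf y-\mathbf f\rangle$. The equations (1) read

$$
\dot a_j=b_j^D\beta_jg_j,\qquad \dot b_j=Da_jb_j^{D-1}\beta_jg_j,\qquad \dot\beta_j=a_jb_j^Dg_j .
$$

They conserve $a_j^2-\beta_j^2=\lambda_j$ and $b_j^2-D\beta_j^2=b_0^2$.

From now on, time is $\tau=b_0^Dt$, and dots denote derivatives in $\tau$. Define

$$
\nu(\tau)=\frac1n\int_0^\tau(\mathbf y-\mathbf f)\,d\tau',\qquad w_j=\langle\nu,E_j\rangle,\qquad \tilde\lambda_j=b_0^D\lambda_j,
$$

so that $\dot w_j=g_j$. Let $\chi_j$ be the maximal solution of

$$
\chi'=(\lambda_j+\chi^2)^{1/2}(1+D\chi^2/b_0^2)^{D/2},\qquad\chi(0)=0.
$$

It is an odd increasing bijection from an open interval $I_j$ onto $\mathbb R$. Put $\psi_j=b_0^D\chi_j\chi_j'$. By the conservation laws and separation of variables, every solution of (1) satisfies $\beta_j=\chi_j(w_j)$ and $\theta_j=\psi_j(w_j)$. Hence

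$$
n\dot\nu=\mathbf y-F(\nu),\qquad F(\nu)=\sum_j\psi_j(\langle\nu,E_j\rangle)E_j .\tag{3}
$$

The function $\psi_j$ is odd and increasing, so all terms are nonnegative in the identity

$$
\sum_jw_j\theta_j=\langle\nu,F(\nu)\rangle.\tag{4}
$$

The same formulas hold when the model uses only a subset of the indices.

**Lemma 6.** The functions $\chi_j,\psi_j$ satisfy:

(a) $\psi_j'\ge\tilde\lambda_j$ and $|\psi_j(w)|\ge\frac12\tilde\lambda_j\sinh(2|w|)$ on $I_j$.

(b) $\chi_j(w)^2\le2b_0^{-D}w\psi_j(w)$ on $I_j$.

(c) If $D\lambda_j^{1/2}e^{2|w|}\le b_0$, then $w\in I_j$, $|\psi_j(w)|\le\tilde\lambda_je^{4|w|}$ and $\psi_j'(w)\le9\tilde\lambda_je^{4|w|}$.

**Lemma 7.** Suppose the model uses finitely many indices, or $\|e_j\|_\infty=o(\ln j)$. Then $F$ is continuously differentiable on the open convex set $U=\{\nu:\langle\nu,E_j\rangle\in I_j\text{ for all }j\}$, with

$$
\nabla F=\sum_j\psi_j'(w_j)E_jE_j^\top .
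$$

The flow has a unique global solution. Its training loss is nonincreasing, and in particular $\|F(\nu)\|_2\le2\|\mathbf y\|_2$.

*Proof.* On a bounded set of vectors $\nu$, we have $|w_j|\le\|\nu\|_1\|e_j\|_\infty=o(\ln j)$ uniformly. Lemma 6(c) thus applies to all but finitely many $j$. The corresponding terms of $F$ and $\nabla F$ are at most $j^{-\gamma+o(1)}$. This proves openness and differentiability, so (3) has a unique local solution.

Since $\nabla F\succeq0$, the norm $\|\mathbf y-F(\nu)\|_2$ is nonincreasing. Therefore $\nu$ and $F(\nu)$ are bounded on bounded time intervals, and by (4) so is each $w_j\theta_j$. As $|\psi_j|\to\infty$ at the endpoints of $I_j$, the path stays in a compact subset of $U$ on each such interval. The solution is therefore global, and $\beta_j=\chi_j(w_j)$ defines a solution of (1). ∎

### 4.2 Proof of Theorem 1

For each $i$, let $j_i\le J_0$ be the smallest index attaining $H_{J_0}(x_i)$. Define the $n\times n$ matrix

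$$
\Gamma_{ik}=\frac{e_{j_i}(x_k)}{\ln(ej_i)}.
$$

For $k\ne i$, the index $j_i$ is independent of $x_k$, so $\mathbb E\Gamma_{ik}^2\le1$. By Markov's inequality and a union bound, the following event has the probability stated in (i): all diagonal entries have modulus at least $H$, and the off-diagonal part has Frobenius norm at most $H/2$.

On this event, the smallest singular value of $\Gamma$ is at least $H/2$. Since $(\Gamma\nu)_i=w_{j_i}/\ln(ej_i)$, we obtain

$$
\|\nu\|_2\le\frac{2\sqrt n\,W}{H},\qquad W:=\max_{j\le J_0}\frac{|w_j|}{\ln(ej)}.\tag{5}
$$

Fix a time, and let $j$ attain $W$. By Lemma 6(a), (4) and (5),

$$
\tfrac12\tilde\lambda_j|w_j|\sinh(2|w_j|)\le\frac{2\sqrt n\,W\|F(\nu)\|_2}{H}.
$$

Since $W\le|w_j|$, it follows that

$$
4\sqrt n\,\|F(\nu)\|_2\le b_0^DH\quad\Longrightarrow\quad\sinh(2|w_j|)\le\lambda_j^{-1}\quad\Longrightarrow\quad W\le C.\tag{6}
$$

*Part (i).* Lemma 7 and $\rho\le1$ give the premise of (6) at all times. By Lemma 6(b), (4) and (5),

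$$
\|\beta\|_2^2\le2b_0^{-D}\|\nu\|_2\|F(\nu)\|_2\le\rho W\le C\rho.
$$

The conservation laws then give $a_jb_j^D\le C(1+b_0)^D$ for all $j$, which proves the first bound.

Next, $\frac{d}{d\tau}\big(\tfrac12b_0^D\beta_j^2\big)=\theta_j\dot w_j$. Summing over $j$,

$$
\frac d{d\tau}\Big(\langle\nu,\mathbf y\rangle-\tfrac12b_0^D\|\beta\|_2^2\Big)=\langle\dot\nu,\mathbf y-F(\nu)\rangle=2\mathcal L_n .
$$

The loss is nonincreasing, so $2\tau\mathcal L_n\le\langle\nu,\mathbf y\rangle\le b_0^D\rho W/4$. This proves the second bound.

*Part (ii).* By hypothesis, $H_J\uparrow\infty$ almost everywhere. For each integer $H\ge1$, choose $J_0$ with $n\mu\{H_{J_0}<H\}\le H^{-2}$. By Borel–Cantelli, almost surely the event above holds for all large $H$. The two limits then follow from (i).

Suppose the infinite flow had a solution. At each fixed time, $\|F(\nu)\|_2$ is finite, so (5) and (6) give $\|\nu\|_2\le C\sqrt n/H$ for all large $H$. Thus $\nu\equiv0$ and $F(\nu)\equiv0$. Equation (3) then forces $\mathbf y=0$, a contradiction. ∎

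### 4.3 Concentrations

Put

$$
r_j=\frac1n\sum_i\varepsilon_ie_j(x_i),\qquad \hat\Sigma_{jk}=\frac1n\langle E_j,E_k\rangle,\qquad u_j=\ln(nj),\qquad \eta=\frac{\delta_n}{\ln n}.
$$

Note that $\eta=\omega(n\ln n)/(n\ln n)\ge(n\ln n)^{-1/2}$.

**Lemma 8.** Under Assumption 1, for large $n$, with probability at least $1-C/n^2$,

$$
|r_j|\le C\eta u_j,\qquad|\hat\Sigma_{jk}-\mathbf 1_{j=k}|\le C\eta u_ju_k\qquad\text{for all }j,k\ge1.
$$

*Proof.* By symmetry, assume $k\le j$. Write $u=u_j$. We use $\|e_j\|_\infty\le C\omega(u)$ and $\|e_k\|_\infty\le Cu_k$.

*Case $u\le n/\ln n$.* The variables $\varepsilon e_j$ and $e_je_k/\|e_k\|_\infty$ satisfy Bernstein's moment condition with variance parameter $C$ and scale $C\omega(u)$. Except with probability $2(nj)^{-4}$, each empirical mean deviates from its expectation by at most

$$
C\big(\sqrt{u/n}+\omega(u)u/n\big).
$$

Since $u\ge\ln n$, we have $\sqrt{u/n}\le\eta u$. Also,

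$$
\omega(u)\le\omega(n\ln n)\sqrt{u/(n\ln n)}\le n\eta.
$$

The deviation is therefore at most $C\eta u$.

*Case $u>n/\ln n$.* Put $v=u/(n\ln n)$. Then $\eta u=v\,\omega(n\ln n)\ge n^{1/4}$ for large $n$.

Let $Z$ count the samples with $|e_j(x_i)|>n^{1/4}$. By Markov's inequality, $Z$ is binomial with mean at most $\sqrt n$. Since $v>\ln^{-2}n$, the Chernoff bound gives

$$
\mathbb P(Z\ge12nv)\le\Big(\frac{e\sqrt n}{12nv}\Big)^{12nv}\le n^{-4nv}=(nj)^{-4}.
$$

Outside this event, $\|e_j\|_n\le n^{1/4}+C\omega(u)\min\{1,\sqrt v\}$. Assumption 1 gives $\omega(u)\le\sqrt v\,\omega(n\ln n)$ for $v\le1$, and $\omega(u)\le v\,\omega(n\ln n)$ for $v\ge1$. In both cases $\|e_j\|_n\le C\eta u$.

With probability at least $1-C/n^2$, we also have $\|\varepsilon\|_n\le C$. The claims now follow from $|r_j|\le\|\varepsilon\|_n\|e_j\|_n$ and $|\hat\Sigma_{jk}|\le\|e_k\|_\infty\|e_j\|_n$.

Finally, the failure probabilities sum to at most $C/n^2$ over $k\le j$. ∎

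### 4.4 Proof of Theorem 3

Existence and uniqueness follow from Lemma 7. We work on the event of Lemma 8 and write $\delta=\delta_n$. Decreasing $s$ strengthens the claim, so we assume $1+s<\gamma$. Set

$$
N=\delta^{-\frac{2(1+s)}{(D+2)\gamma}},\qquad S=\{j\le N\}\cup J_{\rm sig}(\delta),\qquad R=S^{\complement},\qquad \tau_*=c_*\delta^{-1}\ln n,
$$

with $c_*\le1$. Then $N\ge n^c$, $\max S\le n^C$, and $\delta|S|\le n^{-c}$ for large $n$.

Choose $\epsilon>0$ such that $\gamma'=\gamma-4\epsilon$ exceeds $\gamma/(1+s)$. Then $\gamma'>1$ and $N^{-\gamma'}=o(b_0^2)$. Let $\tau_1\le\tau_*$ be the largest time up to which

$$
|w_j|\le\epsilon\ln j\qquad\text{for all }j\in R.\tag{7}
$$

The quantity $\sup_{j\in R}|w_j|/\ln j$ is Lipschitz in $\nu$ by Assumption 1, hence continuous in time. We will show that $\tau_1=\tau_*$. Until Section 4.4.3, the constants do not depend on $c_*$.

On $[0,\tau_1]$, Lemma 6(c) applies to every $j\in R$ and gives

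$$
|\theta_j|\le Cb_0^Dj^{-\gamma'}\le C\delta(N/j)^{\gamma'}.\tag{8}
$$

Hence $\sum_{j\in R}|\theta_j|u_j\le CN\delta\ln n=o(1)$.

Next, group the indices in $R$ according to $2^{-l-1}\delta\le|\theta_j^*|<2^{-l}\delta$. Assumption 2 gives

$$
\sum_{j\in R}|\theta_j^*|u_j\le C\sum_{l\ge0}(2^{-l}\delta)^{s_0}(l+\ln n)=o(1).
$$

In particular, the expansion of $f^*$ converges absolutely and uniformly.

With $\Delta=\theta^*-\theta$, we can therefore write

$$
\dot w_j=\Delta_j+h_j,\qquad h_j=r_j+\sum_k(\hat\Sigma_{jk}-\mathbf 1_{j=k})\Delta_k .
$$

By Lemma 8 and the last two bounds, on $[0,\tau_1]$,

$$
|h_j|\le C\eta u_j\big(1+|S|\,\|\Delta_S\|_\infty\ln n\big)\qquad\text{for all }j.\tag{9}
$$

#### 4.4.1 Shrinkage of the Signal Error

For $j\in S$ we have $u_j\le C\ln n$. Thus (9) gives $|h_j|\le C_1\delta+\frac18\|\Delta_S\|_\infty$ for large $n$.

Suppose that $\|\Delta_S\|_\infty\le M$ at some time, where $8C_1\delta\le M\le B$. While $\|\Delta_S\|_\infty\le2M$, we have $|h_j|\le3M/8$. Whenever $|\Delta_j|\ge M/2$, the variable $w_j$ then moves at speed at least $M/8$ in the direction that reduces $|\Delta_j|$. So the bound $\|\Delta_S\|_\infty\le M$ persists, and a coordinate that reaches $|\Delta_j|\le M/2$ stays there.

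For $j\in S$, we have $|\theta_j|\le2B$ and $\tilde\lambda_j\ge n^{-C}$. Lemma 6(a) gives $|w_j|\le C\ln n$. Consequently $\|\Delta_S\|_\infty\le M/2$ after an additional time $CM^{-1}\ln n$. Iterating from $M=B$ yields

$$
\|\Delta_S(\tau)\|_\infty\le C\Big(\delta+\min\Big\{1,\frac{\ln n}{\tau}\Big\}\Big),\qquad\tau\le\tau_1.\tag{10}
$$

#### 4.4.2 Control of the Remaining Components

By (10), $\int_0^{\tau_1}\|\Delta_S\|_\infty\,d\tau\le C\ln^2n$. Since $\theta_j$ has the sign of $w_j$, the term $-\theta_j$ in $\dot w_j$ never increases $|w_j|$. For $j\in R$ and $\tau\le\tau_1$, we get

$$
|w_j(\tau)|\le\int_0^{\tau_1}(|\theta_j^*|+|h_j|)\,d\tau'\le c_*\ln n+Cu_j\big(c_*+\delta|S|\ln^2n\big)\le C(c_*+o(1))\ln j.
$$

The last step uses $j>N\ge n^c$. For small $c_*$ and large $n$, the right side is at most $\frac\epsilon2\ln j$. This strictly improves (7), so $\tau_1=\tau_*$.

#### 4.4.3 Generalization Error

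Fix this $c_*$. At time $\tau_*$, (10) gives $\|\Delta_S\|_2^2\lesssim\delta^2(\Phi(\delta)+N)$. By (8), $\|\Delta_R\|_2^2\lesssim\Psi(\delta)+\delta^2N$. Adding the two bounds proves the theorem. ∎

### 4.5 Proof of Theorem 4

We first show that the even-indexed eigenfunctions confine $\nu$ to a small set at all times. This alone does not prevent $\nu$ from aligning with a signal feature. To exclude that, we compare with the flow from which the feature has been removed. Leave-one-out comparisons of trajectories are a standard device; see Ma et al. (2020).

#### 4.5.1 The Eigenbasis

Reserve the indices $\iota_r=2^{2^r}$ for $r\ge1$. For every other $j$, let $z_j$ be independent variables with the following laws.

- If $j$ is odd, $z_j$ is a uniform sign.
- If $j$ is even and $2^m\le j<2^{m+1}$, put $B_m=2\omega(m)$. Then $z_j$ equals each of $\pm B_m$ with probability $1/(2B_m^2)$, and is zero otherwise.

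The input space is the product of the finite ranges of the $z_j$, with the product law $\mu$. Extend each pair $\{1,z_j\}$ to an orthonormal basis of the functions of $z_j$. Finite products of these functions form an orthonormal basis of $L^2(\mu)$ consisting of continuous functions.

Put $e_j=z_j$ for unreserved $j$, and list the remaining basis elements in any order. Let $e_{\iota_r}$ be the first unused element that is bounded by $r$ and depends only on coordinates $z_j$ with $j\le2r$. Such an element exists, because products of $z_1,z_3,\dots,z_{2r-1}$ supply $2^r-r\ge r$ candidates.

Every element is eligible from some step on and has finitely many predecessors, so it is eventually used. Thus $(e_j)$ is an orthonormal basis. It satisfies Assumption 1 because $r\lesssim\sqrt{\ln\iota_r}$.

#### 4.5.2 Bounds on the Whole Trajectory

Let $m_1=\lceil20\ln n\rceil$. We use the following *blocks* of indices:

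- $\mathcal O$, the odd indices in $[2^{m_1},2^{m_1+1})$, which has level $m_1$;
- $\mathcal E_m$ for $m\ge m_1$, the unreserved even indices in $[2^m,2^{m+1})$, which has level $m$.

A block of level $m$ has between $2^{m-2}$ and $2^m$ elements, and its vectors $E_j$ are independent with a common law.

Let $\mathcal N$ be the following event: for every block, of level $m$, every closed half-space of probability greater than $2^{-m/2}$ under that law contains one of the block's vectors. By Lemma 11, for large $n$,

$$
\mathbb P(\mathcal N^{\complement})\le4\sum_{m\ge m_1}2^{(m+3)(n+1)}\,2^{-2^{m/2-3}}\le n^{-2}.
$$

**Lemma 9.** Remove from the model any set $G$ of indices disjoint from the blocks, possibly empty. On $\mathcal N\cap\{\|\mathbf y\|_n\le n\}$, for large $n$, the resulting flow satisfies:

(a) $\nabla F\succeq n^{-C}I$ on its domain, and $\int_0^\infty\|\dot\nu\|_2\,d\tau\le n^C$.

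(b) At all times, $|\nu|_{(k)}\le C\dfrac{\ln n}{n\delta_n}\Big(\dfrac nk\Big)^{\bar\alpha}$ for $1\le k\le n$.

(c) At all times, $\sum_i\ln\cosh\nu_i\le C\ln n$.

The constants do not depend on $G$ or $f^*$.

*Proof.* Let $\xi$ be a vector of $n$ independent uniform signs.

(a) For a unit vector $v$, symmetry gives $\mathbb P(\langle v,\xi\rangle\ge\|v\|_\infty)\ge1/4$. Hence some $j\in\mathcal O$ has $\langle v,E_j\rangle^2\ge1/n$. For this index, $\psi_j'\ge\tilde\lambda_j\ge n^{-C}$, which proves the first claim.

By (3), $\|\mathbf y-F(\nu)\|_2$ then decays exponentially at rate at least $n^{-C}$. Integrating proves the second claim.

It follows that $\langle\nu,F(\nu)\rangle\le n^C$ at all times. By (4) and Lemma 6(a),

$$
|w_j|\le C\ln(nj)\qquad\text{for all }j\notin G\text{ and all times.}\tag{11}
$$

(b) Put $m=\lceil20k\ln n\rceil$. Consider a random vector with the law of the block $\mathcal E_m$. With probability $(2B_m^2)^{-k}$, its entries at the $k$ largest coordinates of $\nu$ have modulus $B_m$ and match the signs of $\nu$. Independently, the other coordinates contribute a nonnegative amount to its inner product with $\nu$, with probability at least $1/2$.

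For large $n$ we have $2B_m^2\le n^3$. The half-space

$$
\{z:\langle\nu,z\rangle\ge kB_m|\nu|_{(k)}\}
$$

therefore has probability at least $n^{-4k}>2^{-m/2}$. It contains some $E_j$ with $j\in\mathcal E_m$, and (11) gives $kB_m|\nu|_{(k)}\le Ck\ln n$. The claim follows from

$$
B_m\ge\omega(k\ln n)\ge(k/n)^{\bar\alpha}\,n\delta_n .
$$

(c) We use a lower tail bound for sums of signs, in the spirit of Montgomery-Smith (1990). Put $\Lambda(u)=\sum_i\ln\cosh(u\nu_i)$. The ratio $\Lambda(u)/u^2$ is nonincreasing for $u>0$.

If $\Lambda(1)\le\ln n$, we are done. Otherwise choose $u<1$ with $\Lambda(u)=\ln n$. The variable $Z=e^{u\langle\nu,\xi\rangle}$ satisfies $\mathbb EZ=n$ and $\mathbb EZ^2=e^{\Lambda(2u)}\le n^4$. By the Paley–Zygmund inequality,

$$
\mathbb P(Z\ge n/2)\ge\tfrac14n^{-2}>2^{-m_1/2}.
$$

Thus some $j\in\mathcal O$ has $uw_j\ge\ln(n/2)$. By (11), $u\ge c$, and so $\Lambda(1)\le u^{-2}\ln n\le C\ln n$. ∎

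#### 4.5.3 Leaving Out a Signal Component

Fix an exponent $p_0>1/(1-\bar\alpha)$. For a suitable constant $C_0$, the event

$$
\mathcal A=\mathcal N\cap\{\|\mathbf y\|_n\le n\}\cap\Big\{\frac1n\sum_i(|\varepsilon_i|+1)^{p_0}\le C_0\Big\}
$$

has probability at least $1-C/n^2$. Below, $K\ge15$ is a large constant, and the exponents denoted by $C$ do not depend on it.

Fix an odd $j\ge n^K$ with $|\theta_j^*|\le\delta_n$. Let

$$
G=\{j\}\cup\{\iota_r:2r\ge j\}.
$$

This set is disjoint from the blocks, and it contains the index of every eigenfunction that depends on $z_j$. Let $\nu^\circ$ be the solution of (3) with $G$ removed.

Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf y$ and all $z_k(x_i)$ with $k\ne j$. The path $\nu^\circ$ and the event $\mathcal N$ are $\mathcal F$-measurable. So are the variables

$$
\tilde y_i=y_i-\sum_{k\ne j}\theta_k^*e_k(x_i)=\theta_j^*e_j(x_i)+\varepsilon_i .
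$$

By Bayes' rule, given $\mathcal F$, the signs $e_j(x_i)$ are independent with means $\mathsf m_i=\tanh(\theta_j^*\tilde y_i/\sigma^2)$.

Define $\mathcal A_j$ like $\mathcal A$, with $|\tilde y_i|$ in place of $|\varepsilon_i|+1$. Then $\mathcal A\subseteq\mathcal A_j\in\mathcal F$. Let $p_0'$ be the exponent conjugate to $p_0$, so that $\bar\alpha p_0'<1$. On $\mathcal A_j$, Hölder's inequality and Lemma 9(b) give, at all times,

$$
\sum_i|\mathsf m_i\nu_i^\circ|\le\frac{\delta_n}{\sigma^2}\sum_i|\tilde y_i\nu_i^\circ|\le C\ln n\,\Big(\frac1n\sum_{k\le n}(n/k)^{\bar\alpha p_0'}\Big)^{1/p_0'}\le C\ln n.
$$

We have $\cosh x+\mathsf m\sinh x\le e^{|\mathsf mx|}\cosh x$ and $\ln\cosh(60x)\le3600\ln\cosh x$. Together with Lemma 9(c), these give, for each $\tau$,

$$
\mathbb E\big[e^{\pm60\langle\nu^\circ(\tau),E_j\rangle}\mid\mathcal F\big]\le n^C\qquad\text{on }\mathcal A_j.
$$

Hence $|\langle\nu^\circ(\tau),E_j\rangle|\le\frac1{20}\ln j$, except with conditional probability $n^Cj^{-3}$.

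By Lemma 9(a), the whole path has length at most $n^C$. Sampling it at equal steps of arc length gives $n^C$ points, all $\mathcal F$-measurable, such that every point of the path is within $n^{-1/2}$ of one of them. Since $\|E_j\|_2=\sqrt n$, a union bound yields

$$
\sup_{\tau\ge0}|\langle\nu^\circ(\tau),E_j\rangle|\le1+\tfrac1{20}\ln j,\tag{12}
$$

except with conditional probability $n^Cj^{-3}$.

These probabilities sum to at most $n^{-2}$ over $j\ge n^K$ when $K$ is large. With probability at least $1-C/n^2$, the event $\mathcal A$ therefore holds together with (12) for every admissible $j$, each with its own path $\nu^\circ$. We work on this event.

#### 4.5.4 Comparison with the Full Flow

Let $k=\iota_r\in G$. Then $r\ge n^K/2$, so for large $K$ and $n$,

$$
|\langle\nu^\circ,E_k\rangle|\le r\|\nu^\circ\|_1\le rn^C\le r^2\le\tfrac1{20}\ln k .
$$

Every $k\in G$ satisfies $k\ge n^K$, and $b_0\ge n^{-A}$. For large $K$, Lemma 6(c) thus applies whenever $|w|\le2+\frac1{20}\ln k$, and gives

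$$
|\psi_k(w)|\le Cn^{AD}k^{-4/5}.\tag{13}
$$

In particular, $\nu^\circ$ stays in the domain of the full map $F$. The omitted force $\zeta=\sum_{k\in G}\psi_k(\langle\nu^\circ,E_k\rangle)E_k$ satisfies

$$
\sup_\tau\|\zeta\|_2\le Cn^{AD+1/2}j^{-4/5}.
$$

Subtracting the equations for the full flow $\nu$ and for $\nu^\circ$ gives

$$
n\frac d{d\tau}(\nu-\nu^\circ)=-\big(F(\nu)-F(\nu^\circ)\big)-\zeta .
$$

The domain of $F$ is convex. By Lemma 9(a) with no indices removed,

$$
\langle F(\nu)-F(\nu^\circ),\nu-\nu^\circ\rangle\ge n^{-C}\|\nu-\nu^\circ\|_2^2.
$$

So $\|\nu-\nu^\circ\|_2$ decreases whenever it exceeds $n^C\sup_\tau\|\zeta\|_2$. It starts at zero, and hence, for large $K$,

$$
\sup_{\tau\ge0}\|\nu-\nu^\circ\|_2\le n^{C}j^{-4/5}\le n^{-1/2}.
$$

By (12), the full flow satisfies $|w_j|\le2+\frac1{20}\ln j$ at all times. By (13), $\sup_\tau|\theta_j|\le Cn^{AD}j^{-4/5}$. The sum of $\theta_j^2$ over all admissible $j$ is therefore at most $Cn^{2AD-3K/5}\le n^{-2}$ for large $K$.

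Summing the inequality $(\theta_j^*-\theta_j)^2\ge\frac12(\theta_j^*)^2-\theta_j^2$ over these indices proves the theorem. ∎

### 4.6 One-dimensional Dynamics

*Proof of Lemma 6.* Drop the index and take $w\ge0$. Write $\beta=\chi(w)$, $a=(\lambda+\beta^2)^{1/2}$ and $b=(b_0^2+D\beta^2)^{1/2}$. Then $\chi'=a(b/b_0)^D$ and $\psi=ab^D\beta$. Differentiation gives

$$
\psi'=b_0^{-D}b^{2D}\big(a^2+\beta^2+D^2a^2\beta^2/b^2\big).\tag{14}
$$

(a) Formula (14) gives $\psi'\ge\tilde\lambda$. Since $\chi'\ge(\lambda+\chi^2)^{1/2}$, we have $\chi\ge\lambda^{1/2}\sinh w$ and $\chi'\ge\lambda^{1/2}\cosh w$. Multiplying these proves the bound on $\psi$.

(b) We have $\chi(w)^2=2b_0^{-D}\int_0^w\psi$, and $\psi$ is increasing.

(c) While $D\beta\le b_0$, we have $(b/b_0)^{2D}\le e$. Hence $\chi'\le2(\lambda+\chi^2)^{1/2}$, which gives $\beta\le\lambda^{1/2}\sinh2w$ and $a\le\lambda^{1/2}\cosh2w$. Under the hypothesis of (c), this implies $D\beta\le b_0/2$. By continuity, the estimates hold on all of $[0,w]$. Substituting them in $\psi=ab^D\beta$ and in (14) proves the claim. ∎

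## Appendix A. Other Proofs

### A.1 Proof of Corollary 2

The exponent $1/6$ below is the classical size of a spherical harmonic at a turning point. We give a short proof because we need uniformity in the point.

**Lemma 10.** Normalize the standard real harmonics in $L^2(\mu)$.

(a) For every $x\in\mathbb S^2$ and $\ell\ge1$, some harmonic of degree $\ell$ has modulus at least $c\ell^{1/6}$ at $x$.

(b) For each $d\ge2$ there is $c>0$ such that, on $\mathbb S^d$, $\mu\{H_J<J^c\}\le J^{-c}$ for all large $J$.

*Proof.* (a) Let $x$ have colatitude $\vartheta$. Let $Y_\ell^m$ be the normalized complex harmonics, and put $\pi_m=|Y^m_\ell(x)|^2/(2\ell+1)$. With $P_\ell$ the Legendre polynomial, the addition theorem gives

$$
\sum_m\pi_me^{im\varphi}=P_\ell\big(1-2\sin^2\vartheta\,\sin^2(\varphi/2)\big).
$$

Both sides are entire in $\varphi$. Setting $\varphi=-is$ yields

$$
\sum_m\pi_me^{sm}=P_\ell(\cosh v),\qquad\sinh(v/2)=\sin\vartheta\,\sinh(s/2).
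$$

For $0<s\le2$, we have $v\asymp s\sin\vartheta$ and $v=s\sin\vartheta+O(s^3)$, uniformly in $\vartheta$. Laplace's integral for $P_\ell$ gives

$$
P_\ell(\cosh v)=\frac{e^{\ell v}}\pi\int_0^\pi\big(1-(1-e^{-2v})\sin^2(\phi/2)\big)^\ell d\phi\asymp\frac{e^{\ell v}}{\sqrt{1+\ell v}}.
$$

Apply this with $s=\ell^{-1/3}$ and $s=2\ell^{-1/3}$. Put $Z_m=\ell^{-1/3}(m-\ell\sin\vartheta)$ and $Q=(1+\ell^{2/3}\sin\vartheta)^{-1/2}$. We obtain

$$
\sum_m\pi_me^{Z_m}\ge cQ,\qquad\sum_m\pi_me^{2Z_m}\le CQ.
$$

The terms with $Z_m>L$ contribute at most $Ce^{-L}Q$ to the first sum. For a large constant $L$, it follows that

$$
\tfrac c2Q\le\max_m\pi_m\sum_{Z_m\le L}e^{Z_m}\le C\ell^{1/3}\max_m\pi_m.
$$

Since $Q\ge c\ell^{-1/3}$, we get $\max_m|Y_\ell^m(x)|^2\ge c\ell^{1/3}$. For each $m$, one of the associated real harmonics has modulus at least $|Y_\ell^m(x)|$.

(b) The case $d=2$ follows from (a). For $d\ge3$, write $x=(x'\sin\vartheta,\cos\vartheta)$ with $x'\in\mathbb S^{d-1}$. The standard harmonics of degree $\ell$ have the form $g_{\ell,m}(\vartheta)Y(x')$, where $Y$ is a standard harmonic of degree $m\le\ell$. For every $M$, the functions $g_{\ell,m}$ with $m\le\ell\le m+M$ form an orthonormal basis of

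$$
\{\sin^m\vartheta\;P(\cos\vartheta):\deg P\le M\}
$$

for the probability measure proportional to $\sin^{d-1}\vartheta\,d\vartheta$.

We claim that $\sin\vartheta\ge m^{-1/2}$ implies $\max_{m\le\ell\le3m^3}|g_{\ell,m}(\vartheta)|\ge c$. Put $L=m^3$ and

$$
T(\phi)=\cos^{2L}(\phi/2)\Big(\frac{\sin(L\phi/2)}{L\sin(\phi/2)}\Big)^2,\qquad g(\vartheta')=\Big(\frac{\sin\vartheta'}{\sin\vartheta}\Big)^m\big[T(\vartheta'-\vartheta)+T(\vartheta'+\vartheta)\big].
$$

The bracket is an even trigonometric polynomial of degree at most $2L$. So $g$ lies in the space above with $M=2L$, and $g(\vartheta)\ge1$. For $|\phi|\le\pi$,

$$
\Big|\frac{\sin(\vartheta+\phi)}{\sin\vartheta}\Big|^m\cos^{2L}(\phi/2)\le\exp\big(m^{3/2}|\phi|-L\phi^2/4\big)\le e.
$$

The remaining factor of $T$ is at most $C\min\{1,(L\phi)^{-2}\}$, so $\|g\|^2\le C/L$. By Cauchy–Schwarz, $\sum_{\ell=m}^{m+2L}g_{\ell,m}(\vartheta)^2\ge cL$. This proves the claim.

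Now start from (a) in degree $m$ and apply the claim $d-2$ times. The set on which one of the new angles has sine below $m^{-1/2}$ has measure at most $C/m$. At each point outside this set, some harmonic of degree at most $Cm^{3^{d-2}}$ has modulus at least $cm^{1/6}$. Its index is polynomial in $m$, and (b) follows. ∎

*Proof of Corollary 2.* Since $H_J$ is nondecreasing in $J$, Lemma 10(b) verifies the hypothesis of Theorem 1(ii).

Apply Theorem 1(i) with $J_0=\lceil n^K\rceil$ and $H=J_0^c$, where $cK>1+AD$. Its probability tends to one. Also $\rho\to0$ in probability, because $\mathbb E\|\mathbf y\|_n^2$ is constant. On $\mathbb S^2$, Lemma 10(a) allows $H=cJ_0^{1/12}/\ln J_0$ with no exceptional set, which gives the stated range of $K$.

Under (2), the error for $J\ge n^K$ is thus at least $\|f^*\|_{L^2}^2/2$ with probability tending to one. For $J<n^K$, it is at least $\sum_{j\ge n^K}(\theta_j^*)^2\gtrsim n^{-Kp/q}$. ∎

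### A.2 Random Bases of Spherical Harmonics

For completeness, we recall the net argument of Burq and Lebeau (2013). Let $u$ be a uniformly random unit vector in the space of harmonics of degree $\ell$. By the addition theorem, $u(x)$ is sub-Gaussian with an absolute constant at each point $x$.

Bernstein's inequality $\|\nabla u\|_\infty\le\ell\|u\|_\infty$ bounds $\|u\|_\infty$ by twice its maximum over a fixed net of $O(\ell^d)$ points. Take a union bound over the net and over the $O(\ell^{d-1})$ elements of a random basis. Except with probability $O(\ell^{-2})$, all these elements are bounded by $C\sqrt{\ln(e\ell)}$. Borel–Cantelli then gives Assumption 1 with $\omega(u)=\sqrt u$, almost surely.

### A.3 Proof of Corollary 5

Under (2), $\Phi(\delta)\asymp\delta^{-2/(p+1)}$ and $\Psi(\delta)\asymp\delta^{2p/(p+1)}$ for small $\delta$. Assumption 2 holds because $p>1$. Part (i) follows from Theorem 3 with $s$ so small that $(1+s)(p+1)\le(D+2)\gamma$.

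For (ii), we have $|\theta_{j(k)}^*|\le\delta_n$ whenever $k\ge k_n:=C\delta_n^{-2/(p+1)}$. Moreover, $k_n\ge n^c$ for large $n$, with $c$ independent of $q$. If $q>K/c$, all these $k$ satisfy $j(k)\ge n^K$. Theorem 4 then gives the lower bound $c'k_n^{-p}-n^{-2}\gtrsim\delta_n^{2p/(p+1)}$. ∎

## Appendix B. Auxiliary Results

We use three standard inequalities.

- **Bernstein.** If $\mathbb E|X|^m\le\frac12m!\,V L^{m-2}$ for all integers $m\ge2$, then the mean of $n$ independent copies is within $\sqrt{2Vu/n}+Lu/n$ of $\mathbb EX$, except with probability $2e^{-u}$.
- **Chernoff.** A binomial variable $Z$ satisfies $\mathbb P(Z\ge z)\le(e\,\mathbb EZ/z)^z$ for $z\ge\mathbb EZ$.
- **Paley–Zygmund.** A nonnegative variable satisfies $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

The last result is the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), applied to half-spaces in $\mathbb R^n$. Their VC dimension is $n+1$.

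**Lemma 11.** Draw $M\ge\max\{n+1,8/\epsilon\}$ independent points from a distribution on $\mathbb R^n$. The probability that they all miss some closed half-space of measure greater than $\epsilon$ is at most

$$
2\Big(\frac{2eM}{n+1}\Big)^{n+1}2^{-\epsilon M/2}.
$$
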